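# A Kantorovich-Type Theorem for Regular Newton Differentiable Equations and Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inclusions $0\in f(x)+M(x)$ in Banach spaces, where $M$ is closed and $f$ is Lipschitz and Newton differentiable, with bounded Newton derivative, at every point of a ball. We construct a deterministic method without parameters which solves only the usual linearized problems, for varying right-hand sides. It needs no smooth merit function, monotonicity or compactness, and no uniform smallness of the linearization error.

For equations, we suppose that $f$ has an inverse of Lipschitz rank $K$ on its range, that the linearizations have inverses of norm at most $K$, and that the ball around the initial point $x_0$ has radius at least $2K\|f(x_0)\|$. Then the method converges superlinearly to a zero and coincides with Newton's method after finitely many iterations. The corresponding statement holds for arbitrary closed $M$ if, in addition, convex combinations of neighboring linearizations are uniformly injective.

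Suppose further that the linearization error is large on at most $m$ dyadic scales around each point and, for general $M$, that the additional condition holds on the whole ball. Then all the work beyond one linearized problem per iteration is bounded in terms of $m$ and the condition number alone. The bound is exponential in $m$ and independent of the dimension.

**Keywords** Generalized Newton method · Newton map · semismoothness · Kantorovich theorem · global convergence · generalized equation · strong regularity · mesh independence

**Mathematics Subject Classification** 49J53 · 49M15 · 65J15 · 90C33

## 1 Introduction

The local theory of Newton's method for

$$0\in f(x)+M(x),\qquad f:X\to Y,\quad M:X\rightrightarrows Y,\tag{1.1}$$

has long been independent of differentiability. One chooses linear operators $A(x)$ and obtains the next iterate from

$$0\in f(x_k)+A(x_k)(x-x_k)+M(x).\tag{1.2}$$

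Equations correspond to $M\equiv\{0\}$. If the problems (1.2) are uniformly regular, superlinear convergence near a solution $z$ follows from

$$f(x)-f(z)-A(x)(x-z)=o(x-z).\tag{1.3}$$

This condition appears under the names semismoothness, Newton map and Newton differentiability, cf. [3,7,10,11,13,16,21].

For smooth functions, the theorem of Kantorovich adds a second kind of statement. It starts from a point with small residual, proves that a solution exists and tells how to find it. Condition (1.3) does not yield such a statement for (1.2), even if it holds at every $z$. The reason is that its $o$-function depends on $z$, and it deteriorates as $z$ approaches a kink.

The known remedies add one of three ingredients.

1. The linearization error is required to be uniformly small, so that every step contracts. See [16, Thm. 3.3], [5] and, for semismooth\* mappings, [20].
2. The nonsmooth part of $f$ is kept in the auxiliary problems, which then cease to be linear. This is the approach of Robinson's point-based approximations [19], of Ralph's path search [17] and of the Kantorovich-type statement of Klatte and Kummer [12, Prop. 8]. For a general Lipschitz function, the auxiliary problem of the latter is the original problem [12, Remark 9].
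3. The problem supplies a merit function, for instance because it comes from minimization [1,21,22]. The discussion in [22] shows how few global results are available in infinite dimensions.

The present paper takes up the framework of [12] and shows that, for regular problems, none of these ingredients is needed. For equations, our result reads as follows. *Let $f$ be Lipschitz on $x_0+\rho B$, let $A(\cdot)$ be bounded there, and let (1.3) hold at each point of this ball. Suppose that, on the ball,*

$$\|A(x)^{-1}\|\le K,\qquad \|x-x'\|\le K\|f(x)-f(x')\|,\qquad\text{and}\qquad 2K\|f(x_0)\|\le\rho .$$

*Then an explicit method, which only evaluates $f$ and solves linear equations $A(x)u=b$, converges superlinearly to a zero of $f$.* The spaces are arbitrary Banach spaces, and $\rho=\infty$ is permitted.

In section 2, we fix the hypotheses and indicate why full and damped Newton steps are insufficient.

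In section 3, we define the method. It follows segments in the image space, as classical continuation methods do [15]. Where the continuation is blocked, it restarts after a forward and after a backward Newton step. This rule is applied recursively.

Section 4 contains the main results. Prop. 1 establishes convergence for (1.1), where $M\not\equiv\{0\}$ requires an extra injectivity condition. Prop. 2 bounds the work when (1.3) fails on only boundedly many scales. The key point is that the three continuations cannot all be blocked at points where (1.3) is accurate. We borrow two ideas from geometric regularity theory, cf. [2]: homogeneity about two points implies a translation invariance, and one should count the scales on which homogeneity fails.

Section 5 gives consequences. They include an inverse mapping theorem of Clarke–Robinson type for Newton differentiable $f$ without compactness, and a mesh-independent bound for regular equations with superposition operators. Section 6 discusses the necessity of the hypotheses.

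As in [12], the name "Theorem" is reserved for quoted results. Our constants are large and not optimized, and we make no claims about numerical performance.

## 2 Pre-Requisites

### 2.1 Newton functions and critical scales

Throughout, $X$ and $Y$ are real Banach spaces and $B$ is the closed unit ball. Let $\Omega\subset X$ be convex, $f:\Omega\to Y$ and $A:\Omega\to\mathrm{Lin}(X,Y)$. Put

$$R(z,x)=f(x)-f(z)-A(x)(x-z).$$

Following [11,12], we call $A$ a *Newton function* for $f$ at $z$ if $R(z,x)=o(x-z)$ for $x\in\Omega$. Every selection of a Newton map is of this kind. Directional differentiability is not required. If $f$ has Lipschitz rank $L$ and $\|A(\cdot)\|\le L$, then

$$\|R(z,x)-R(z',x)\|\le 2L\|z-z'\|.\tag{2.1}$$

**Definition 1** *(critical scales)* An integer $i$ is *$\varepsilon$-critical* for $z\in\Omega$ if some $x\in\Omega$ satisfies $\|x-z\|\le2^i$ and $\|R(z,x)\|>\varepsilon2^i$. By $m(\varepsilon)=m_f(\varepsilon)$ we denote the supremum, over $z\in\Omega$, of the number of $\varepsilon$-critical integers for $z$.

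Thus $A$ is a Newton function at $z$ if and only if, for each $\varepsilon>0$, the $\varepsilon$-critical integers for $z$ are bounded below. Finiteness of $m(\varepsilon)$ restricts the number of these integers but not their position.

We need two mean-value estimates. They are of a familiar type, cf. [3] and [12, Prop. 1].

**Lemma 1** *Let $f$ be continuous, let $A$ be a Newton function at every point of $\Omega$, and let $z,z+h\in\Omega$.*

*(i) $f(z+h)-f(z)\in\operatorname{cl}\operatorname{conv}\{A(z+th)h\mid 0\le t\le1\}$.*

*(ii) If $\|R(z,z+th)\|\le\delta$ for all $t\in[0,1]$, then*
$$\|f(z+\lambda h)-(1-\lambda)f(z)-\lambda f(z+h)\|\le\delta\qquad\forall\lambda\in[0,1].$$

*Proof* Assume $z=0$ and $f(0)=0$. The Newton property at $th$ gives, as $t'\downarrow t$,
$$f(t'h)-f(th)=(t'-t)A(t'h)h+o(t'-t).$$
Recall that a continuous real function whose upper right Dini derivative is everywhere nonpositive does not increase.

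(i) Let $y^*\in Y^*$ and $c=\sup_t\langle y^*,A(th)h\rangle$. If $c<\infty$, the function $\langle y^*,f(th)\rangle-ct$ does not increase. Hence $\langle y^*,f(h)\rangle\le c$, and the separation theorem applies.

(ii) For $t>0$ we have
$$\frac{f(t'h)}{t'}-\frac{f(th)}{t}=-\frac{t'-t}{tt'}\,R(0,t'h)+o(t'-t).$$
So $(\langle y^*,f(th)\rangle+\delta)/t$ does not increase on $(0,1]$ if $\|y^*\|\le1$. Comparing $t=1$ with $t=\lambda>0$ yields $\langle y^*,\lambda f(h)-f(\lambda h)\rangle\le\delta$. □

### 2.2 The model and the imposed regularity

Let $M$ have a closed graph and let $\xi_0=(x_0,v_0)\in\operatorname{gph}M$. Fix $\rho\in(0,\infty]$ and $K,L>0$ with $\kappa:=KL\ge1$. For $\xi=(x,v)$ and $\xi'=(x',v')$ put

$$d(\xi,\xi')=\max\Big\{\|x-x'\|,\ \frac{\|v-v'\|}{2L}\Big\},\qquad F(\xi)=f(x)+v,$$
$$\Omega=x_0+\rho B,\qquad Z=\{\xi\in\operatorname{gph}M\mid d(\xi,\xi_0)\le\rho\}.$$

Then $Z$ is a complete metric space, and we look for a zero of $F$ in $Z$. For equations, one may identify $Z$ with $\Omega$ and $F$ with $f$.

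Given a function $g$ and $W\subset Z$, we say that $g+M$ is *$K$-injective on $W$* if

$$\|x-x'\|\le K\,\|g(x)+v-g(x')-v'\|\qquad\forall (x,v),(x',v')\in W.\tag{2.2}$$

If $g$ has Lipschitz rank $L$, then $\|v-v'\|$ is at most $1+\kappa\le2LK$ times the norm on the right. So (2.2) then holds with $d(\xi,\xi')$ on the left. We say that $W$ satisfies *condition* (C) if

$$(1-t)A(x)+tA(x')+M\ \text{ is $K$-injective on } W\quad\forall (x,v),(x',v')\in W,\ t\in[0,1].\tag{C}$$

Our hypotheses are the following.

**(H1)** On $\Omega$, $f$ has Lipschitz rank $L$ and $\|A(\cdot)\|\le L$. Moreover, $A$ is a Newton function for $f$ at each point of $\Omega$.

**(H2)** The mappings $f+M$ and $A(x)+M$, $x\in\Omega$, are $K$-injective on $Z$.

**(H3)** If $\xi=(x,v)\in Z$, $b\in Y$ and $d(\xi,\xi_0)+K\|b\|\le\rho$, then there is a solution of
$$A(x)(x'-x)+v'-v=b,\qquad \xi'=(x',v')\in Z.\tag{2.3}$$

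**(H4)** Either $M\equiv\{0\}$, or each point of $Z$ has a neighborhood in $Z$ which satisfies (C).

Solvability is assumed only for the linearized problems. By (H2), problem (2.3) has at most one solution, and this solution fulfills $d(\xi',\xi)\le K\|b\|$. Furthermore,

$$K^{-1}d(\xi,\xi')\le\|F(\xi)-F(\xi')\|\le3L\,d(\xi,\xi')\qquad\forall\xi,\xi'\in Z.\tag{2.4}$$

Condition (C) corresponds to the regularity of all elements of Clarke's generalized Jacobian [6,9]. If $A$ is continuous, (H4) follows from (H2) after doubling $K$.

### 2.3 The smooth case and two obstacles

For comparison, we recall a simple form of the classical result.

**Theorem 1** (Kantorovich, cf. [15]) *Let $Df$ have Lipschitz rank $\beta$ on an open convex set containing $x_0+\rho B$. Suppose $\|Df(x_0)^{-1}\|\le K$, $2K\|f(x_0)\|\le\rho$ and $2\beta K^2\|f(x_0)\|\le1$. Then Newton's method, started at $x_0$, converges to a zero of $f$ in $x_0+\rho B$.*

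We shall keep the condition on $\rho$, require regularity on the whole ball, and drop the condition on $\beta$. The method has to change, as two standard examples show.

*Example 1* (full steps) The real function $f(x)=x+3\max\{-\alpha,\min\{x,\alpha\}\}$ with its right derivative satisfies (H1)–(H4), where $K=1$ and $L=4$ for every $\alpha>0$. Newton's method alternates between $3\alpha$ and $-3\alpha$, although $f(3\alpha)=6\alpha$ is arbitrarily small.

*Example 2* (damped steps) Let $f(x)=(x_1-1,\ x_2+2|x_1|+1)$, and let $A(0)$ be the Jacobian on $\{x_1<0\}$. The Newton direction at the origin is $u=(1,1)$, and $\|f(tu)\|_2^2=2+4t+10t^2$ for $t\ge0$. So no positive step size reduces the residual of this Lipschitz homeomorphism.

## 3 The Iteration Scheme

A *task* is a pair $(\xi,y)\in Z\times Y$, and its *size* is $r=\|F(\xi)-y\|$. A point $\eta\in Z$ *settles* the task if $\|F(\eta)-y\|\le r/2$. Each procedure $P_\ell$ below receives a task and either returns a point which settles it or reports failure.

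*Forward and backward steps.* Let $N^\pm(\xi,y)$ be the solution of (2.3) for $b=\pm(y-F(\xi))$, if it exists. Thus $N^+(\xi,y)=(x',v')$ is the Newton step (1.2) with right-hand side $y$. It satisfies

$$F(N^+(\xi,y))-y=f(x')-f(x)-A(x)(x'-x)=-R(x',x).\tag{3.1}$$

For equations, $N^\pm(x,y)=x\pm A(x)^{-1}(y-f(x))$.

*Tracking a segment.* Let $Q$ be a procedure and $n\ge1$. Given $\eta\in Z$ and $y\in Y$, put
$$y_i=F(\eta)+\tfrac in\,(y-F(\eta)),\qquad \eta_0=\eta,\qquad \eta_i=Q(\eta_{i-1},y_i)\quad(i=1,\dots,n),$$
as long as $Q$ succeeds. Let $T_{n,Q}(\eta,y)$ be the last point $\eta_i$ obtained. If $i<n$, we say that the tracking is *blocked*, and we call $(\eta_i,y_{i+1})$ the *blocking task*.

Let $\sigma=\|F(\eta)-y\|$. Induction on $i$ shows:

$$\|F(\eta_i)-y_i\|\le\sigma/n,\ \text{ and all tasks passed to $Q$ have size at most }2\sigma/n.\tag{3.2}$$

If the tracking is blocked at $\zeta=\eta_i$, then (3.2) and $F(\eta_0)=y_0$ imply

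$$\|F(\zeta)-y\|\le\sigma\qquad\text{and}\qquad\|F(\zeta)-F(\eta)\|\le\sigma .\tag{3.3}$$

**Procedure $P_0(\xi,y)$.** Return $N^+(\xi,y)$ if it exists and settles the task. Otherwise fail.

**Procedure $P_\ell(\xi,y)$, $\ell\ge1$.** Run $P_{\ell-1}(\xi,y)$ and return its result if it succeeds. Otherwise carry out the following *pass* for $j=1,\dots,\ell$. With $T=T_{n,Q}$, $n=2^j$ and $Q=P_{\ell-j}$, compute

$$\omega=T(\xi,y),\qquad \eta^\pm=N^\pm(\omega,y),\qquad \zeta^\pm=T(\eta^\pm,y),\tag{3.4}$$

omitting points which do not exist. If one of $\omega,\eta^+,\zeta^+,\zeta^-$ settles $(\xi,y)$, return the first such point and stop. If no pass succeeds, fail.

Each $P_\ell$ is finite, and it starts with a run of $P_{\ell-1}$. We let $P$ be the procedure which continues through the levels $\ell=0,1,2,\dots$ until the first success. It is not yet clear that $P$ stops.

**Algorithm ALG.** Starting with $\xi_0$, put $\xi_{k+1}=(x_{k+1},v_{k+1})=P(\xi_k,0)$.

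So ALG takes the ordinary Newton step whenever this step halves the residual. It uses none of the constants of section 2, except in the test for membership in $Z$. For $\rho=\infty$, that test is void.

We record two properties. First,

$$\text{if $P_\ell$ succeeds on a task, then all $P_{\ell'}$ with $\ell'\ge\ell$ return the same point.}\tag{3.5}$$

Second, $P_\ell$ calls for at most $11^\ell$ problems (2.3). This follows by induction from

$$11^{\ell-1}+\sum_{j=1}^{\ell}\big(2+3\cdot2^j\,11^{\ell-j}\big)\le11^\ell\Big(\frac1{11}+4\sum_{j\ge1}\Big(\frac2{11}\Big)^j\Big)<11^\ell.\tag{3.6}$$

## 4 A Kantorovich-Type Statement for Newton Functions

### 4.1 The results

We write $r_k=\|f(x_k)+v_k\|$.

**Proposition 1** *(existence and convergence) Suppose (H1)–(H4) and $2Kr_0\le\rho$. Then $F$ has exactly one zero $(x^*,v^*)$ in $Z$, so that $0\in f(x^*)+M(x^*)$. Every iteration of ALG is finite, and*
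$$\|x_k-x^*\|\le Kr_k\le2^{-k}Kr_0 .$$
*For all large $k$, the iteration is the ordinary Newton step (1.2), and*
$$\|x_{k+1}-x^*\|\le K\|R(x^*,x_k)\|=o(x_k-x^*).$$

**Proposition 2** *(the amount of work) In addition to the hypotheses of Prop. 1, suppose that $M\equiv\{0\}$ or that $Z$ satisfies (C). Let*
$$m:=m\big(2^{-13}\kappa^{-3}K^{-1}\big)<\infty .$$

*(i) At most $m$ iterations of ALG differ from the ordinary Newton step.*

*(ii) The number of problems (2.3) in the first $k$ iterations is at most*
$$k+m\,\big(2^{16}\kappa^5\big)^{4(m+1)}.$$

*(iii) For each $\tau\in(0,\frac12]$, the inequality $r_{k+1}\le\tau r_k$ is violated for at most $m\big(\tau/(6\kappa K)\big)$ indices $k$.*

For $m=0$, ALG is Newton's method. This case includes smooth functions with sufficiently small $\beta\rho$, see Prop. 3(ii). Prop. 2 replaces such a smallness condition by a finiteness condition, and Prop. 1 needs neither.

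### 4.2 Three blocked trackings

For the proofs, we multiply the norm of $Y$ by $K$. This changes neither $d$ nor the algorithm. So, in the rest of this section,
$$K=1,\qquad L=\kappa,\qquad m=m(\varepsilon_0)\ \text{ with }\ \varepsilon_0=2^{-13}\kappa^{-3}.$$
Define $J$, $n$ and $\theta$ by
$$2^{15}\kappa^5\le n=2^J<2^{16}\kappa^5,\qquad\theta=2^{-12}\kappa^{-4}.$$
Then $8\kappa/n\le\theta$.

To a task $(\xi,y)$ with $\xi=(x,v)$ and size $r$, we assign its *ball* $x+7\kappa rB$ and its *region* $\{\eta\in Z\mid d(\eta,\xi)\le7\kappa r\}$. The task is called *interior* if
$$d(\xi,\xi_0)+7\kappa r\le\rho .$$
In this case its ball lies in $\Omega$. Tasks of size zero are settled by $P_0$. For $r>0$, let $i(r)$ be the integer with
$$14\kappa r\le2^{i(r)}<28\kappa r .$$

**Lemma 2** *Suppose (H1)–(H3), and let $P_\ell$, $\ell\ge J$, fail on an interior task $(\xi,y)$ of size $r$. Consider the pass $j=J$.*

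*(i) The points $\eta^\pm$ exist, and all three trackings in (3.4) are blocked. The three blocking tasks are interior and have size at most $\theta r$. Their balls and regions are contained in those of $(\xi,y)$.*

*(ii) Suppose that $M\equiv\{0\}$ or that the region of $(\xi,y)$ satisfies (C). Then, for one of the three blocking tasks, $i(r)$ is $\varepsilon_0$-critical for every point of its ball.*

*Proof* (i) If the first tracking were not blocked, $\omega$ would settle the task by (3.2). So it is blocked. By (3.3) and (2.4),
$$\|F(\omega)-y\|\le r,\qquad d(\omega,\xi)\le r .$$
By (H3), the points $\eta^\pm$ exist, and $d(\eta^\pm,\omega)\le r$. Hence (2.4) gives $\|F(\eta^\pm)-y\|\le4\kappa r$. Since $4\kappa/n\le\frac12$, the other two trackings are blocked as well, and $d(\zeta^\pm,\eta^\pm)\le4\kappa r$. Therefore

$$d(\zeta^\pm,\omega)\le5\kappa r,\qquad d(\zeta^\pm,\xi)\le6\kappa r.\tag{4.1}$$

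By (3.2), the blocking tasks have size at most $8\kappa r/n\le\theta r$. The remaining assertions follow from $6\kappa r+7\kappa\theta r\le7\kappa r$.

(ii) Let $U$ be the ball of $(\xi,y)$, let $w,z^+,z^-$ be the first components of $\omega,\zeta^+,\zeta^-$, and put $\delta=r/(140\kappa^2)$. We claim:

$$\|R(z,\hat x)\|>\delta\quad\text{for some }z\in\{w,z^+,z^-\}\text{ and some }\hat x\in U.\tag{4.2}$$

Assume the contrary. After translations in $X$ and $Y$, let $w=0$ and $f(0)=0$. Then $6\kappa rB\subset U$. Write $A_0=A(0)$ and $\eta^+=(u,v)$, so that $A_0u+v=y$ and $\|u\|\le r$. We shall show that
$$\gamma:=\|F(\eta^+)-y\|=\|f(u)-A_0u\|$$
is at most $r/2$. This contradicts the failure of the pass.

Consider the seminorm
$$e(h)=\sup_{x\in U}\|(A(x)-A_0)h\|\le2\kappa\|h\| .$$
We have $R(0,x)=f(x)-A(x)x$ and $R(z,x)-R(0,x)=A(x)z-f(z)$. So our assumption gives, for $x\in U$ and $z=z^\pm$,

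$$\|f(x)-A(x)x\|\le\delta,\quad\|A(x)z-f(z)\|\le2\delta,\quad\|A_0z-f(z)\|\le\delta,\quad e(z)\le3\delta .\tag{4.3}$$

In particular,

$$\gamma\le\delta+e(u)\le4\delta+2\kappa\|u-z^+\|.\tag{4.4}$$

It is thus enough to prove

$$\|u-z^+\|\le33\kappa\delta,\tag{4.5}$$

because then $\gamma\le70\kappa^2\delta=r/2$. By (3.2) and $4\kappa r/n\le\delta$, there are $s,t\in[0,1]$ such that

$$F(\zeta^+)\in(1-s)F(\eta^+)+sy+\delta B,\qquad F(\zeta^-)\in(1-t)F(\eta^-)+ty+\delta B .\tag{4.6}$$

*Case 1: The region satisfies (C).* Put $C=sA_0+(1-s)A(u)$ and $\zeta^+=(z^+,v')$. By (4.3),
$$Cu+v=y+(1-s)(A(u)u-A_0u)\in(1-s)F(\eta^+)+sy+\delta B,$$
$$Cz^++v'\in F(\zeta^+)+2\delta B .$$
By (4.6), the left-hand sides differ by at most $4\delta$. The points $\omega,\eta^+,\zeta^+$ lie in the region. So (C) yields $\|u-z^+\|\le4\delta$.

*Case 2: $M\equiv\{0\}$.* Now $y=A_0u$, $F(\eta^\pm)=f(\pm u)$ and $\gamma=\|f(u)-y\|$. The injectivity of $f$ and of $A_0$, together with (4.3) and (4.6), gives
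$$\|z^+-u\|\le\|f(z^+)-f(u)\|\le\delta+s\gamma,$$
$$\|z^+-u\|\le\|A_0z^+-y\|\le2\delta+(1-s)\gamma .$$
The number $\lambda=t(1-s)+(1-t)s$ satisfies $\min\{s,1-s\}\le\lambda\le1$. Hence

$$\|z^+-u\|\le2\delta+\lambda\gamma .\tag{4.7}$$

To estimate $\lambda\gamma$, we exhibit two points with almost the same image:
$$a=t(1-s)u-tz^+,\qquad a'=-s(1-t)u-sz^- .$$
By (4.1), both lie in $6\kappa rB\subset U$. We apply first Lemma 1(i) with $e(z^+)\le3\delta$, then Lemma 1(ii), and finally (4.3) and (4.6):
$$\begin{aligned}f(a)&\in f\big(t(1-s)u\big)-tA_0z^++3\delta B\\&\subset t(1-s)f(u)-tA_0z^++4\delta B\\&\subset-st\,y+6\delta B .\end{aligned}$$
The same steps with $-u$ and $z^-$ give $f(a')\in-st\,y+6\delta B$. So $\|a-a'\|\le12\delta$ by (H2). Because
$$\lambda u=(a-a')+tz^+-sz^-,$$
we obtain $\lambda e(u)\le24\kappa\delta+6\delta$. The first inequality in (4.4) now yields $\lambda\gamma\le31\kappa\delta$, and (4.7) implies (4.5).

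This proves (4.2). Take the blocking task which belongs to the point $z$ in (4.2), and let $z'$ lie in its ball. Then $\|z'-z\|\le7\kappa\theta r$. By (2.1),
$$\|R(z',\hat x)\|>\delta-14\kappa^2\theta r\ge\frac{r}{280\kappa^2}>\varepsilon_0\,2^{i(r)} .$$
Both $z'$ and $\hat x$ lie in $U$, so $\|\hat x-z'\|\le14\kappa r\le2^{i(r)}$. □

### 4.3 Finiteness of the recursion and convergence

**Lemma 3** *Under (H1)–(H4), $P$ stops on every interior task. Under the hypotheses of Prop. 2, already $P_{mJ}$ succeeds on every interior task.*

*Proof* Call a task *hard* if all $P_\ell$ fail on it. Suppose that an interior task is hard. Consider the pass (3.4) with $n=2^J$ and with the rule $Q$ which fails on hard tasks and agrees with $P$ otherwise. This pass calls $Q$ only finitely often. By (3.5), it therefore coincides with the pass $j=J$ of $P_\ell$ for all large $\ell$. So Lemma 2 applies, and the three blocking tasks are again hard.

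We continue with one of them, chosen according to Lemma 2(ii) whenever that statement applies. Repeating this step gives an infinite sequence of hard interior tasks. Their sizes satisfy $0<s_{\nu+1}\le\theta s_\nu$, and their balls and regions are nested. Since $Z$ is complete, the regions shrink to a point $(z,v)\in Z$. Its component $z$ lies in all the balls.

By (H4), Lemma 2(ii) applies for all large $\nu$. For these $\nu$, the integer $i(s_\nu)$ is $\varepsilon_0$-critical for $z$. But $i(s_\nu)\to-\infty$, which contradicts the Newton property at $z$.

For the second assertion, let $P_{mJ}$ fail on an interior task. Now Lemma 2(ii) always applies. Using it $m$ times gives interior tasks with nested balls and sizes $s_0,\dots,s_m$, where $s_{\nu+1}\le\theta s_\nu$ and $P_{(m-\nu)J}$ fails on task $\nu$.

Let $((x,v),y)$ be the last task. Its Newton step $(z,v')$ exists by (H3) and does not settle it. By (3.1),
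$$\|z-x\|\le s_m,\qquad\|R(z,x)\|>s_m/2 .$$
So $i(s_m)$ is $\varepsilon_0$-critical for $z$. Since $z$ lies in all the balls, so are $i(s_0),\dots,i(s_{m-1})$. These are $m+1$ different integers, which contradicts the definition of $m$. □

*Proof of Prop. 1* Let $\xi_k$ be defined, with $r_k\le2^{-k}r_0$. Every point of the segment $[F(\xi_k),0]$ has distance at most $\frac32r_0$ from $F(\xi_0)$.

Consider the first tracking of the pass $j=J$ for the task $(\xi_k,0)$. By (3.2) and (2.4), each task $(\eta,y')$ passed to $Q$ has size at most $2r_0/n$ and satisfies $d(\eta,\xi_0)\le\frac32r_0+r_0/n$. Since $(1+14\kappa)/n\le\frac12$ and $2r_0\le\rho$, all these tasks are interior. By Lemma 3 and (3.5), the tracking is not blocked if $\ell$ is large. Its end point then settles $(\xi_k,0)$. Hence $P(\xi_k,0)$ stops, and $r_{k+1}\le r_k/2$.

By (2.4), $\{\xi_k\}$ is a Cauchy sequence. Its limit $\xi^*=(x^*,v^*)$ is the only zero of $F$ in $Z$, and $\|x_k-x^*\|\le r_k$.

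We have $d(\xi_k,\xi_0)+r_k\le2r_0$ for all $k$. So the Newton step $\xi^+=(x^+,v^+)=N^+(\xi_k,0)$ exists by (H3). Because $v^*=-f(x^*)$, it satisfies
$$A(x_k)(x^+-x^*)+v^+-v^*=-R(x^*,x_k),$$
$$F(\xi^+)=f(x^+)-f(x^*)-A(x_k)(x^+-x^*)-R(x^*,x_k).$$
With (H2), this gives

$$\|x^+-x^*\|\le\|R(x^*,x_k)\|,\qquad\|F(\xi^+)\|\le3\kappa\|R(x^*,x_k)\|.\tag{4.8}$$

By the Newton property at $x^*$, the last term is at most $r_k/2$ for large $k$. Then $\xi_{k+1}=\xi^+$, and (4.8) is the asserted estimate. □

*Proof of Prop. 2* Let $\|F(\xi^+)\|>\tau r_k$ in iteration $k$, and let $r_k\le2^i<2r_k$. By (4.8), $i$ is $\tau/(6\kappa)$-critical for $x^*$. Different $k$ lead to different $i$, since $r_{k+1}\le r_k/2$. So there are at most $m(\tau/(6\kappa))$ such iterations. In all others, $\xi_{k+1}=\xi^+$ and $r_{k+1}\le\tau r_k$. This proves (iii). For $\tau=\frac12$ it proves (i), because $1/(12\kappa)\ge\varepsilon_0$.

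By Lemma 3, the tracking considered in the preceding proof is not blocked for $Q=P_{mJ}$. So each iteration ends at a level $\ell\le(m+1)J$. By (3.6), it needs at most $11^{(m+1)J}\le n^{4(m+1)}$ problems (2.3). Together with (i), this gives (ii). □

## 5 Consequences for Equations and Inclusions

### 5.1 Equations

**Corollary 1** *Let $M\equiv\{0\}$ and suppose (H1). For $x,x'\in\Omega$, let $A(x)$ be invertible with $\|A(x)^{-1}\|\le K$, and let $\|x-x'\|\le K\|f(x)-f(x')\|$. If $2K\|f(x_0)\|\le\rho$, then ALG converges superlinearly to the unique zero of $f$ in $\Omega$.*

*In particular, let $f:\mathbb R^n\to\mathbb R^n$ be a semismooth homeomorphism such that $f$ and $f^{-1}$ are globally Lipschitz. Let $A(x)\in\partial_Bf(x)$ be any selection of its B-subdifferential. Then ALG converges superlinearly from every initial point.*

*Proof* Conditions (H2)–(H4) are immediate. In the second statement, $A$ is a Newton function at every point by [16]. The inequalities $K^{-1}\|h\|\le\|Df(x)h\|\le L\|h\|$ hold wherever $Df(x)$ exists, and they pass to the limits which form $\partial_Bf$. □

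Clarke's generalized Jacobian may contain singular matrices here. The backward step $N^-$ enters the proof only in Case 2 of Lemma 2, where it replaces the regularity of convex combinations.

### 5.2 Strong regularity without compactness

Robinson [18] proved that, for smooth $f$, strong regularity passes from the linearization to $f+M$. Izmailov [9] combined this with Clarke's inverse function theorem [6] in finite dimensions. The Banach space version of Cibulka and Dontchev [4] needs a convex set of operators which is compact or has a small measure of noncompactness. This is restrictive in function spaces, where $A(x)$ involves multiplication by characteristic functions. Newton differentiability can take the place of compactness.

**Corollary 2** *Let $M$ be closed and $0\in f(x_0)+M(x_0)$. Let (H1) hold on a ball $\Omega_1$ around $x_0$. Suppose there are $\alpha,K>0$ such that, for every $C\in\operatorname{conv}A(\Omega_1)$ and $y\in\alpha B$, the inclusion*

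$$y\in f(x_0)+C(x-x_0)+M(x)\tag{5.1}$$

*has exactly one solution in $x_0+\alpha B$, and that this solution has Lipschitz rank $K$ in $y$. Then $f+M$ is strongly regular at $(x_0,0)$ with rank $K$. For all small $y$, ALG applied to $f-y+M$ and started at $(x_0,-f(x_0))$ converges superlinearly to the local solution.*

*Proof* Enlarge $L$ so that $KL\ge1$, and put $v_0=-f(x_0)$. Choose $\rho\le\min\{\alpha,\alpha/(4L)\}$ with $\Omega\subset\Omega_1$.

For $(x,v)\in Z$, the point $x$ solves (5.1) with $y=C(x-x_0)+v-v_0$, and $\|y\|\le3L\rho$. So all mappings $C+M$ are $K$-injective on $Z$. By Lemma 1(i), $f(x)-f(x')$ is a limit of vectors $C(x-x')$. Hence $f+M$ is $K$-injective, too. This proves (H2) and (H4).

In (H3), we have $\|b\|\le\rho/K\le L\rho$. So we may solve (5.1) with $C=A(x)$ and right-hand side $y+b$. This gives $\xi'\in\operatorname{gph}M$ which satisfies the equation in (2.3) and $d(\xi',\xi)\le K\|b\|$. Thus $\xi'\in Z$.

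Now Prop. 1 applies to $f-y$ whenever $2K\|y\|\le\rho$. For such $y$, every solution $x\in\Omega$ of $y\in f(x)+M(x)$ defines a point $(x,y-f(x))\in Z$. Uniqueness and the Lipschitz estimate therefore follow from (H2). □

### 5.3 Critical scales of particular nonsmooth functions

To apply Prop. 2, one needs bounds for $m(\varepsilon)$. For the usual building blocks these are elementary. Put $\lg t=\max\{0,\lceil\log_2t\rceil\}$ for $t>0$, and $\lg0=0$.

**Proposition 3**

*(i) Let $f=g\circ h$ and $A_f(x)=A_g(h(x))A_h(x)$, where $h$ has Lipschitz rank $L_h>0$ and $\|A_g(\cdot)\|\le L_g$. Then*
$$m_f(L_g\varepsilon+2L_h\varepsilon')\le m_h(\varepsilon)+m_g(\varepsilon').$$

*(ii) Let $\rho<\infty$. On $\Omega$, let $f,f^1,\dots,f^N$ have Lipschitz rank $L$, and let all $Df^s$ have Lipschitz rank $\beta$. Suppose that for each $x$ there is some $s$ with $f(x)=f^s(x)$ and $A(x)=Df^s(x)$. Then*
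$$m(\varepsilon)\le N\lg(4L/\varepsilon)+\lg(4\beta^2\rho^2/\varepsilon^2).$$
*For $N=1$, the first term may be omitted.*

*(iii) Let $\varphi:\mathbb R\to\mathbb R$ be piecewise affine, with $N$ breakpoints, Lipschitz rank 1 and right derivative $\varphi'$. Let $\mu$ be a probability measure and $1\le p<q<\infty$. Then the operator $x\mapsto\varphi\circ x$ from $L^q(\mu)$ to $L^p(\mu)$, with $A(x)h=(\varphi'\circ x)h$, satisfies*
$$m(\varepsilon)\le2^{p+1}N\,(4/\varepsilon)^{pq/(q-p)} .$$

*Proof* (i) We have
$$R_f(z,x)=R_g(h(z),h(x))+A_g(h(x))R_h(z,x).$$
Let $L_h\le2^j<2L_h$. Suppose that $i$ is not $\varepsilon$-critical for $h$ at $z$, and that $i+j$ is not $\varepsilon'$-critical for $g$ at $h(z)$. Then $\|R_f(z,x)\|\le(2L_h\varepsilon'+L_g\varepsilon)2^i$ whenever $\|x-z\|\le2^i$.

(ii) Put $d_s=\|f^s(z)-f(z)\|$. If $s$ belongs to $x$, then
$$d_s\le2L\|x-z\|,\qquad\|R(z,x)\|\le\tfrac12\beta\|x-z\|^2+d_s .$$
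So an $\varepsilon$-critical $i$ satisfies either $d_s/(2L)\le2^i<2d_s/\varepsilon$ for some $s$, or $\varepsilon/\beta<2^i<4\beta\rho^2/\varepsilon$. It remains to count these integers. For $N=1$, we have $d_1=0$.

(iii) Write $\varphi$ as an affine function plus $\sum_\nu c_\nu\max\{0,\cdot-t_\nu\}$, where $|c_\nu|\le2$. For real $z,x$ with $|x-z|\le r$, the modulus of the scalar remainder is then at most
$$D(z,r)=\min\Big\{2r,\ 2\sum_{\nu:\,|z-t_\nu|\le r}|z-t_\nu|\Big\}.$$
Summing geometric series gives $\sum_i2^{-i}D(z,2^i)\le4N$. Hence

$$\sum_i\big(2^{-i}D(z,2^i)\big)^p\le2^{p+1}N.\tag{5.2}$$

Let $\Lambda$ be the smallest integer power of 2 with $\Lambda\ge(4/\varepsilon)^{p/(q-p)}$. Take $z,h\in L^q$ with $\|h\|_q\le r$, and distinguish the sets where $|h|\le\Lambda r$ and $|h|>\Lambda r$. This yields
$$\|R(z,z+h)\|_p\le\|D(z(\cdot),\Lambda r)\|_p+2r\Lambda^{1-q/p}\le\|D(z(\cdot),\Lambda r)\|_p+\tfrac12\varepsilon r .$$
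If $i$ is $\varepsilon$-critical and $r=2^i$, it follows that
$$\int\Big(\frac{D(z(\cdot),\Lambda r)}{\Lambda r}\Big)^pd\mu>\Big(\frac{\varepsilon}{2\Lambda}\Big)^p .$$
Integrating (5.2) shows that there are at most $2N(4\Lambda/\varepsilon)^p$ such $i$. Finally, use $\Lambda<2(4/\varepsilon)^{p/(q-p)}$. □

The bound (ii) does not involve the distance from the solution to the kinks. That distance limits the convergence radius of active index methods, as Klatte and Kummer illustrate in [12, (7.1)].

**Corollary 3** *(mesh independence) With $\varphi,\mu,p,q$ as in Prop. 3(iii), let $X=Y=L^q(\mu)$, $\rho<\infty$ and*
$$f(x)=x+S(\varphi\circ x),\qquad A(x)h=h+DS(\varphi\circ x)\big((\varphi'\circ x)h\big).$$
*Here $S:L^p\to L^q$ satisfies $\|DS\|\le L_S$, and $DS$ has Lipschitz rank $\beta$, on $\varphi\circ x_0+\rho B$. Suppose that the three inequalities of Corollary 1 hold with some $K\ge1$. Then, for each $\tau\in(0,\frac12]$, there is a constant $c=c(\tau,K,L_S,\beta\rho,N,p,q)$ such that*
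$$\|f(x_k)\|\le c\,\tau^k\|f(x_0)\|\qquad\forall k,$$
*and the first $k$ iterations of ALG need at most $k+c$ linear equations.*

*Proof* The identity does not contribute to $R$. By Prop. 3, each $m(\varepsilon)$ is bounded in terms of $\varepsilon$ and the listed data. In particular, (H1) holds with $L=1+L_S$. Now apply Prop. 2. □

The constant does not depend on $\mu$. It is therefore common to a continuous problem and to all discretizations of the same form with the same data bounds. No convexity or monotonicity is assumed. In contrast to the mesh-independence result [8] for the unmodified method, strict complementarity is not assumed either.

## 6 The Imposed Conditions

*Example 3* (the Newton property) Let $V$ be the right shift on $l^2$, and put $f(x)=Vx-e_1$ and $A(x)=\mathrm{id}$. All hypotheses of Prop. 1 except the Newton property hold with $K=L=1$ and $\rho=\infty$. But $f$ has no zero.

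*Example 4* (pseudo-regularity) On $\mathbb C=\mathbb R^2$, let $f(x)=1+x^2/|x|$ and $f(0)=1$. Put $A(x)=Df(x)$ for $x\ne0$ and $A(0)=\mathrm{id}$. Since $f-1$ is positively homogeneous and smooth outside the origin, $A$ is a Newton function everywhere. The singular values of $Df(x)$ are 1 and 2, and $f$ is everywhere pseudo-regular.

For real $x$, the value $f(x)=1+|x|$ is real, and $A(x)$ maps the real axis onto itself. So ALG never leaves the real axis after a real start, and it misses the zeros $\pm\mathrm i$. Thus the injectivity of $f$ in (H2) cannot be replaced by pseudo-regularity.

*Example 5* (the role of $m$) The work cannot be bounded in terms of $\kappa$ alone. We use a resisting oracle, cf. [14]. Fix a unit vector $b$ in Euclidean $\mathbb R^{N+1}$, and consider any deterministic method which evaluates $f$ and $A$ at $N$ points.

As these points arrive, extend a linear isometry $V$ from their span into $b^\perp$, and answer with $f(x)=Vx-b$ and $A(x)=\mathrm{id}$. At the end, extend $V$ to an orthogonal matrix, and put $A(x)=V$ at all other points.

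Then (H1)–(H4) hold with $K=L=1$ and $\rho=\infty$. Each evaluated point accounts for at most $\lg(2/\varepsilon)$ critical integers, so $m\le14N$. Nevertheless, $\|f(x)\|\ge1=\|f(0)\|$ at all $N$ points.

So the worst-case work of every deterministic method grows at least linearly in $m$, while the bound of Prop. 2 is exponential in $m$. We have not determined the optimal dependence. We also do not know whether (H4) can be omitted for arbitrary closed $M$.
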